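# A Short Proof of the Identifiability of Heterogeneous Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models (HMMs) with time-varying emission matrices describe longitudinal studies in which the items change between occasions. Liu and Culpepper (2025) proved that such a model is identified, under rank conditions, when one item is repeated on adjacent occasions. Their proof combines Kruskal's theorem with recursions for Khatri–Rao products. We give a self-contained proof in two short steps that uses only elementary facts about matrix rank. The first step reweights the population so that a competing model places everyone in one state, which identifies the repeated item. The second step recovers the other parameters by cancellation in two-way tables. The same argument proves the generic and multi-item theorems of Liu and Culpepper. It does not use stationarity, so it also covers single-item designs with absorbing states, a case they left open.

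**Keywords:** absorbing states; heterogeneous hidden Markov models; identifiability; matrix rank

## 1. Introduction

Studies of learning and mental health follow respondents over time, often with different items on different occasions. A heterogeneous HMM represents these data by a transition matrix $\mathbf A$ for the hidden states and an emission matrix $\mathbf P_u$ for each occasion $u$. A change in the responses may then reflect either the respondents or the items. Identifiability guarantees that the two can be separated.

Liu and Culpepper (2025, Theorem 1) established strict identifiability for this model. Following Allman et al. (2009), they arrange the entire past, the present, and the entire future in a three-way array. They build its factors from nested Khatri–Rao products and the time-reversed chain, compute the ranks recursively, and apply the theorem of Kruskal (1977). Collapsing matrices then extract the individual parameters. We know of no other published proof of their theorem.

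Prior research offers two ways to avoid the general form of Kruskal's theorem, because only the full-rank cases due to Jennrich and Harshman are needed (Harshman, 1970, 1972). The first is spectral. It goes back to Anderson (1954) and Chang (1996), and appears in Rhodes (2010), Anandkumar et al. (2012), and Bonhomme et al. (2016). The second examines which linear combinations of the slices of an array have low rank. This idea is central to Kruskal (1977) and Jiang and Sidiropoulos (2004), and short proofs based on it are given by Sidiropoulos et al. (2017) and Koiran and Oliveira (2025, Appendix B). This second line of work is the closest to ours, and our rank-one test comes from it. Isolating a latent class by inverting a matrix of response probabilities is also familiar from three-step estimation (Bolck et al., 2004).

The purpose of this paper is to show that, once an item is repeated, no uniqueness theorem for three-way arrays is needed. The two-way table of the repeated item lets us isolate any state of a competing model. The rank-one test then shows that each competing column for that item is a true column, and everything else is linear.

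Section 2 states the strict and generic results, and Section 3 treats multi-item designs. Section 4 gives the implications for assessment design, and Section 5 compares the proof with earlier ones. All proofs are in the appendix.

## 2. Heterogeneous HMMs

We first specify the model and then state the identifiability conditions.

### 2.1. Overview

Let $Z_1,\dots,Z_T$ be a Markov chain on $[r]=\{1,\dots,r\}$ with initial distribution $\boldsymbol\pi_1$ and row-stochastic transition matrix $\mathbf A$. The responses $Y_u\in[q_u]$ satisfy

$$
\Pr(Y_1=y_1,\dots,Y_T=y_T\mid Z_1=z_1,\dots,Z_T=z_T)=\prod_{u=1}^T(\mathbf P_u)_{y_uz_u},
$$

where $\mathbf P_u$ is a $q_u\times r$ column-stochastic matrix. The distribution of $Z_u$ is $\boldsymbol\pi_u^\top=\boldsymbol\pi_1^\top\mathbf A^{u-1}$, and we write $\mathbf D_u=\operatorname{diag}(\boldsymbol\pi_u)$. In a stationary model, every $\boldsymbol\pi_u$ equals the stationary distribution $\boldsymbol\pi$.

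Suppose the design repeats an item on occasions $t$ and $t+1$. Its parameter space $\Omega_t$ consists of all $\theta=(\boldsymbol\pi_1,\mathbf A,\mathbf P_1,\dots,\mathbf P_T)$ with $\mathbf P_t=\mathbf P_{t+1}$.

### 2.2. Identifiability

#### 2.2.1. Strict identifiability

Write $\bar\theta\sim\theta$ if the two parameters differ by one permutation of the hidden states, applied on every occasion. Such parameters give the same distribution of responses.

**Definition 1 (Strict identifiability).** A parameter $\theta\in\Omega_t$ is identified up to label-switching if every $\bar\theta\in\Omega_t$ that gives the same distribution of $(Y_1,\dots,Y_T)$ satisfies $\bar\theta\sim\theta$.

**Remark 1.** No rank or positivity condition is imposed on the competitor $\bar\theta$. It only has to obey the design constraint $\bar{\mathbf P}_t=\bar{\mathbf P}_{t+1}$, which Liu and Culpepper also use in the last paragraph of their Appendix A. This constraint cannot be dropped. Take $T=3$, $\boldsymbol\pi_1=(1/2,1/2)^\top$, and

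$$
\mathbf A=\mathbf P_1=\mathbf P_2=\mathbf P_3=\begin{bmatrix}2/3&1/3\\1/3&2/3\end{bmatrix}.
$$

Exchanging the two labels on occasion 2 alone gives an HMM with the same responses. Its transition matrix has diagonal entries $1/3$, so it is not equivalent to the original.

**Assumption 1.** The parameter $\theta\in\Omega_t$, with $2\le t\le T-1$, satisfies

(a) $\operatorname{rank}(\mathbf A)=r$;

(b) every entry of $\boldsymbol\pi_1$ is positive;

(c) $\operatorname{rank}(\mathbf P_t)=r$, and $\operatorname{rank}(\mathbf P_s)=r$ for some $s<t$.

**Theorem 1 (Strict identifiability).** *Every parameter that satisfies Assumption 1 is identified up to label-switching.*

The proof is in Appendix A.

**Remark 2.** Theorem 1 of Liu and Culpepper (2025) is the stationary case $\boldsymbol\pi_1=\boldsymbol\pi$, with $s=t-k$. They state (c) with Kruskal ranks, but a matrix with $r$ columns has Kruskal rank $r$ exactly when it has rank $r$. We do not need their further assumptions of irreducibility, aperiodicity, and positive emission probabilities. Their variant in which the additional full-rank item follows the repeated pair is covered by Remark 4.

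#### 2.2.2. Generic identifiability

**Definition 2 (Generic identifiability).** A model is generically identifiable if the parameters that are not identified form a Lebesgue null set. The measure is taken on the free parameters. Thus the repeated emission matrix is counted once, and in the stationary model $\boldsymbol\pi$ is determined by $\mathbf A$ for almost every $\mathbf A$.

**Theorem 2 (Generic identifiability).** *Let $2\le t\le T-1$. If $q_t\ge r$, and $q_s\ge2$ for some $s<t$, then $\Omega_t$ and its stationary submodel are generically identifiable.*

The proof is in Appendix B.

**Remark 3.** Apart from the trivial case $r=1$, this contains Theorem 2 of Liu and Culpepper (2025), which requires $\prod_{u<t}q_u\ge r$. One earlier binary item is enough for any number of states.

## 3. Multi-item HMMs with absorbing states

We next consider two items on the first occasion. Let $Y_1=(Y_{11},Y_{12})$, where the components are independent given $Z_1$ and have emission matrices $\mathbf P_{11}$ and $\mathbf P_{12}$. The second item is repeated, so $\mathbf P_{12}=\mathbf P_2$ and $T\ge2$. As in Definition 1, competitors follow the same design.

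**Theorem 3 (Liu & Culpepper, 2025, Theorem 3).** *Suppose that Assumptions 1(a) and 1(b) hold, $\operatorname{rank}(\mathbf P_{12})=r$, and the columns of $\mathbf P_{11}$ are distinct. Then all parameters of the multi-item model are identified up to label-switching.*

The proof is in Appendix C. Two probability vectors are linearly independent exactly when they are distinct, so the last hypothesis is the original condition that $\mathbf P_{11}$ has Kruskal rank at least two.

## 4. Implications for assessment design

Liu and Culpepper (2025, Sections 4 and 6) leave open the design with time-varying emissions, a reducible chain, and one item per occasion. Theorem 1 supplies conditions for this design, because Assumption 1 allows absorbing states. For constant emissions, identifiability without a stationary start was already known (e.g., Alexandrovich et al., 2016).

**Example 1.** Suppose that a skill is learned with probability $\lambda\in(0,1)$ between occasions and is never lost, so that

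$$
\mathbf A=\begin{bmatrix}1-\lambda&\lambda\\0&1\end{bmatrix}.
$$

Give one binary item on occasion 1 and another on occasions 2 and 3. The model is identified if the initial population contains both masters and nonmasters, and each item has different success probabilities in the two groups.

## 5. Discussion

We derived all three theorems from one elementary proposition. Table 1 compares its proof with the earlier routes.

**Table 1.** Ingredients of the available arguments

| Route | Uniqueness step | Passage to the heterogeneous HMM |
|---|---|---|
| Liu and Culpepper (2025) | Kruskal's theorem, cited | Time reversal, Khatri–Rao rank recursions, collapsing matrices |
| Spectral (Bonhomme et al., 2016; Rhodes, 2010) | Reduce to square matrices, diagonalize jointly, use uniqueness of the joint eigenspaces | Must be added |
| Rank-based (Koiran & Oliveira, 2025) | Determine the span of the slices, match its rank-one members, solve for the third factor | Must be added |
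| Appendix A | Solve for a weight vector, apply the rank-one test | Cancellation in two-way tables |

The savings come from using the repeated item at the start of the proof. Its two-way table gives the competitor the ranks needed to choose the weights. We then have to match the columns of only one matrix, so there are no eigenspaces or spans to compare and no permutations to reconcile across factors. Working with two-way joint probabilities removes the recursions and the need for stationarity.

The argument does rely on a repeated item of full column rank. Designs without such an item are a natural subject for further work, and the general form of Kruskal's theorem may be useful there.

## Appendix

### A. Proof of Theorem 1

The idea is to give respondents signed weights, based on $Y_{t+1}$, so that the competing model places all the mass in one state at time $t$. The weighted table of $Y_s$ and $Y_t$ then has rank one. The true model can produce such a table only if it also places all the mass in one state.

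For $u<v$, summing over $Z_u$ and $Z_v$ shows that the joint probability table of $(Y_u,Y_v)$ is

$$
\mathbf P_u\mathbf D_u\mathbf A^{v-u}\mathbf P_v^\top. \tag{A1}
$$

Under Assumptions 1(a) and 1(b), every $\mathbf D_u$ is invertible. Indeed, $\mathbf A$ is nonnegative and has no zero column, so positivity passes from $\boldsymbol\pi_u$ to $\boldsymbol\pi_{u+1}$.

We write $W$ for the third response so that the argument can be reused. Bars denote quantities of the competing model.

**Proposition 1.** *Let $\theta,\bar\theta\in\Omega_t$, where $\theta$ satisfies Assumptions 1(a) and 1(b) and $\operatorname{rank}(\mathbf P_t)=r$. Suppose the two models give the same joint distribution to $Y_1,\dots,Y_T$ and a finite-valued response $W$, which may be one of the $Y_u$. Suppose also that*

*(i) in both models, $W$, $Y_t$, and $Y_{t+1}$ are independent given $Z_t$;*

*(ii) under $\theta$, the matrix $\mathbf F$ with entries $F_{wj}=\Pr(W=w\mid Z_t=j)$ has distinct columns.*

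*Then $\bar\theta\sim\theta$.*

*Proof.* Put $\mathbf P=\mathbf P_t=\mathbf P_{t+1}$ and $\mathbf J=\mathbf D_t\mathbf A$. Let $\mathbf p_j$ and $\mathbf f_j$ be the $j$th columns of $\mathbf P$ and $\mathbf F$.

*Step 1: The repeated item.* By (A1),

$$
\mathbf P\mathbf J\mathbf P^\top=\bar{\mathbf P}\bar{\mathbf J}\bar{\mathbf P}^\top. \tag{A2}
$$

The left side has rank $r$, so $\bar{\mathbf P}$ and $\bar{\mathbf J}$ have rank $r$. In particular, $\bar{\boldsymbol\pi}_t$ is positive and $\bar{\mathbf F}$ is defined.

For $\mathbf x\in\mathbb R^{q_t}$, consider the table whose $(w,y)$ entry is $\sum_{y'}x_{y'}\Pr(W=w,Y_t=y,Y_{t+1}=y')$. The joint table of $(Z_t,Y_{t+1})$ is $\mathbf J\mathbf P^\top$, so computing the weighted table in both models by (i) gives

$$
\mathbf F\operatorname{diag}(\mathbf J\mathbf P^\top\mathbf x)\,\mathbf P^\top
=\bar{\mathbf F}\operatorname{diag}(\bar{\mathbf J}\bar{\mathbf P}^\top\mathbf x)\,\bar{\mathbf P}^\top. \tag{A3}
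$$

Fix $i\in[r]$. Since $\bar{\mathbf J}\bar{\mathbf P}^\top$ has rank $r$, we can choose $\mathbf x$ so that $\bar{\mathbf J}\bar{\mathbf P}^\top\mathbf x$ is the $i$th standard basis vector. Put $\mathbf c=\mathbf J\mathbf P^\top\mathbf x$. Then (A2) applied to $\mathbf x$, and (A3), become

$$
\mathbf P\mathbf c=\bar{\mathbf p}_i,
\qquad
\mathbf F\operatorname{diag}(\mathbf c)\,\mathbf P^\top=\bar{\mathbf f}_i\,\bar{\mathbf p}_i^\top .
$$

Because $\mathbf P^\top$ has a right inverse, the second equation shows that $\mathbf F\operatorname{diag}(\mathbf c)$ has rank one. Its columns are $c_j\mathbf f_j$, and distinct probability vectors are never proportional, so exactly one $c_j$ is nonzero. The first equation now reads $c_j\mathbf p_j=\bar{\mathbf p}_i$, and summing the entries gives $c_j=1$.

Thus every column of $\bar{\mathbf P}$ is a column of $\mathbf P$. The $r$ columns of $\bar{\mathbf P}$ are distinct, since it has rank $r$. We may therefore relabel the states of $\bar\theta$ so that $\bar{\mathbf P}=\mathbf P$.

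*Step 2: The remaining parameters.* Cancelling $\mathbf P$ and $\mathbf P^\top$ in (A2) gives $\mathbf D_t\mathbf A=\bar{\mathbf D}_t\bar{\mathbf A}$. Row sums give $\boldsymbol\pi_t=\bar{\boldsymbol\pi}_t$, and hence $\mathbf A=\bar{\mathbf A}$. Since $\boldsymbol\pi_u^\top=\boldsymbol\pi_t^\top\mathbf A^{u-t}$, the models share every $\boldsymbol\pi_u$, including $\boldsymbol\pi_1$. For $u<t<v$, (A1) now yields

$$
(\mathbf P_u-\bar{\mathbf P}_u)\,\bigl[\mathbf D_u\mathbf A^{t-u}\mathbf P^\top\bigr]=\mathbf 0,
\qquad
\bigl[\mathbf P\mathbf D_t\mathbf A^{v-t}\bigr]\,(\mathbf P_v-\bar{\mathbf P}_v)^\top=\mathbf 0 .
$$

Both bracketed matrices have rank $r$ and can be cancelled. Hence all emission matrices agree. ∎

To obtain Theorem 1, take $W=Y_s$. Condition (i) follows from the Markov property. The matrix

$$
\mathbf F=\mathbf P_s\mathbf D_s\mathbf A^{t-s}\mathbf D_t^{-1} \tag{A4}
$$

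has rank $r$, which gives (ii). ∎

**Remark 4.** Theorem 1 also holds when $t\ge1$ and the additional full-rank item occurs at a time $v>t+1$. Take $W=Y_v$ and interchange $t$ and $t+1$ in Step 1. This replaces $\mathbf J$ by $\mathbf J^\top$ and $\mathbf F$ by $\mathbf P_v(\mathbf A^{v-t-1})^\top$, both of rank $r$. Step 2 is unchanged.

### B. Proof of Theorem 2

Almost every $\mathbf A$ is invertible with positive entries, and then has a unique stationary distribution, which is positive. A freely chosen $\boldsymbol\pi_1$ is also positive almost everywhere. Since $q_t\ge r$, almost every $\mathbf P_t$ has rank $r$. Fix such values and take $W=Y_s$.

By (A4), $\mathbf F=\mathbf P_s\mathbf B$, where $\mathbf B=\mathbf D_s\mathbf A^{t-s}\mathbf D_t^{-1}$ is invertible and so has distinct columns $\mathbf b_1,\dots,\mathbf b_r$. Let $\mathbf h^\top$ be the first row of $\mathbf P_s$. Its entries are free coordinates because $q_s\ge2$. For $j\ne k$, the equality $\mathbf f_j=\mathbf f_k$ requires $\mathbf h^\top(\mathbf b_j-\mathbf b_k)=0$, which confines $\mathbf h$ to a hyperplane. Hence (ii) holds for almost every $\mathbf P_s$. Proposition 1 and Fubini's theorem complete the proof. ∎

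### C. Proof of Theorem 3

Apply Proposition 1 to the sequence $Y_{12},Y_2,\dots,Y_T$, with $t=1$, $W=Y_{11}$, and $\mathbf F=\mathbf P_{11}$. After relabeling, the two models share every parameter except possibly $\mathbf P_{11}$. The joint table of $(Y_{11},Y_{12})$ is $\mathbf P_{11}\mathbf D_1\mathbf P_{12}^\top$. Cancelling the common factor $\mathbf D_1\mathbf P_{12}^\top$, which has rank $r$, gives $\mathbf P_{11}=\bar{\mathbf P}_{11}$. ∎
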